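# Second-Order Optimal Confidence Regions and the Best Combination of Expected and Observed Fisher Information

Claude

*Autonomous unpublished manuscript*

# Abstract

A confidence region around a maximum likelihood estimate (MLE) can be built from either the observed or the expected Fisher information matrix (FIM). Earlier comparisons of the two disagree, because they assign the matrices different quantities to estimate. In this paper, we judge the regions themselves by their size at a given coverage. We prove a sharp bound, accurate to relative order $1/n$, on the expected size of **all** confidence regions in a regular parametric model. Competing regions may be randomized and of any shape, the parameter of interest may be a vector, nuisance parameters are allowed, and independence is not assumed.

The bound is attained by an explicit family that forms a complete class. The family contains an essentially unique, uniformly best asymptotically unbiased region. This region takes its shape from the observed FIM and its size from a geometric mean of the two FIMs, with a weight that does not depend on the model. For expected volume, it is an adjusted likelihood ratio region whose chi-squared cutoff $q$ is multiplied by the $q$th root of a ratio of information determinants.

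We also find the best covariance estimate for a Wald region and the exact loss of its competitors. For the expected length of an interval in a curved model, the expected FIM is better than the observed FIM below the confidence level 84.27% and worse above it. The observed FIM is optimal for a logarithmic measure of size.

# Chapter 1. Introduction

This chapter describes the problem, reviews earlier work, and outlines the results. Its last section collects two tools needed in Chapter 2.

## 1.1 Motivation

Let $X$ be a sample of size $n$ from a model with parameter $\theta=(\psi,\eta)\in\mathbb R^p$. Here $\psi\in\mathbb R^d$ is of interest, and the nuisance parameter $\eta$ may be absent. Let $\hat\theta=(\hat\psi,\hat\eta)$ be the MLE. Write $H$ for the observed FIM at $\hat\theta$ and $F(\theta)$ for the expected FIM, both divided by $n$. Define

$$V(\theta)=(F(\theta)^{-1})_{\psi\psi},\qquad V_F=V(\hat\theta),\qquad V_H=(H^{-1})_{\psi\psi}.$$

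Let $q$ be the $1-\alpha$ quantile of the chi-squared distribution with $d$ degrees of freedom. A covariance estimate $T$, such as $V_F$ or $V_H$, gives the Wald region

$$\{\psi':\ n(\psi'-\hat\psi)^TT^{-1}(\psi'-\hat\psi)\le q\}.\tag{1.1}$$

Motivated by such regions, Cao (2013) showed that $V_F$ has asymptotically no larger mean squared error than $V_H$ as an estimate of the scaled covariance of the MLE. That work closes by asking for the best combination of the two matrices, and then for the best function $T(X)$ of the data.

We take up both questions for the confidence region itself. Mean squared error does not settle them, because coverage depends on the joint behavior of $T$ and $\hat\psi-\psi$. There is also no reason to restrict attention to ellipsoids. We therefore ask how small any region with the required coverage can be, and how the smallest one uses the two FIMs.

## 1.2 Literature review

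Efron and Hinkley (1978) favored the observed FIM as an approximation to a variance conditional on an ancillary statistic. Lindsay and Li (1997) proved its optimality for estimating the realized squared error. Cao (2013) reached the opposite ordering for the unconditional covariance. Yuan and Spall (2020) and Jiang (2021) carried Cao's ordering over to intervals. Their criterion is the mean squared error of a plug-in normal confidence level, which is different from actual coverage or length.

Welch (1939) and Cox (1958) showed by example that unconditional performance can improve when the conditional confidence level varies with the precision of the sample. This is the mechanism behind our weight on the two FIMs.

The closest theory is that of Kumon and Amari (1983); see also Amari (1985, Chapter 6). They computed higher-order power losses for smooth tests and interval estimators of a scalar parameter in curved exponential families. Integrating those losses by the identity of Pratt (1961) leads, within that class, to the scalar weight $1-1/q$ for expected length. We do not claim this special value as new. Pfanzagl and Wefelmeyer (1978) obtained asymptotically complete classes of one-sided tests. Mukerjee and Reid (1999, 2001), Datta and DiCiccio (2001), and Fang and Mukerjee (2005) compared expected lengths or volumes within specified families of statistics. To our knowledge, a sharp second-order bound over all regions, for a vector parameter with nuisance parameters, has not been available.

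Our proof uses several established ideas. Bayes arguments for higher-order bounds in point estimation appear in Levit (1980), Ghosh and Sinha (1981), and Bickel, Götze and van Zwet (1985). Weighted-volume optimization of confidence sets appears in Pratt (1961) and Müller and Norets (2016). Averaged coverage expansions were developed by Woodroofe (1986), and the passage from posterior to frequentist expansions follows Bickel and Ghosh (1990).

## 1.3 New approach

We measure size by a general loss with a curvature parameter $r$. The value $r=d$ corresponds to expected volume, and $r=0$ to logarithmic volume. The optimal weight on the observed FIM turns out to be

$$w=\frac{q-d}{q-d+r},\tag{1.2}$$

and the optimal matrix in (1.1) is

$$T^*=V_H\left(\frac{\det V_F}{\det V_H}\right)^{(1-w)/d}.\tag{1.3}$$

For $d=1$, this is $V_H^wV_F^{1-w}$.

An arbitrary region has no stochastic expansion, so the lower bound cannot be obtained by expanding the competitor. Instead, we attach Lagrange multipliers to coverage and bias and average over $\theta$. For each sample, this leaves an optimization problem over sets, with a slightly perturbed Gaussian density. We solve that problem with a quadratic stability estimate. The estimate gives the lower bound and uniqueness (Theorem 1), and the associated quadratic form gives the loss of each Wald region (Theorem 2).

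## 1.4 Background

### 1.4.1 Level sets

Write $|C|$ for Lebesgue measure. Suppose $\mu$ is integrable, $K=\{\mu\ge t\}$, and $|C|=|K|<\infty$. Subtracting $t$ from the integrand gives

$$\int_K\mu-\int_C\mu=\int_{C\triangle K}|\mu-t|.\tag{1.4}$$

In particular, a centered ball has the largest standard Gaussian measure among sets of its volume.

### 1.4.2 Weak convergence

Weak convergence of functions of $\theta$ will mean convergence as Schwartz distributions. We use two consequences of the uniform boundedness principle (Hörmander, 1983, Section 2.1). A sequence that is bounded against every test function has a weakly convergent subsequence. A weakly convergent sequence may also be paired with test functions that vary with $n$, provided that they have a common compact support and converge with all derivatives.

The rest of the paper contains the theory (Chapter 2), three examples (Chapter 3), and conclusions (Chapter 4).

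# Chapter 2. Theoretical Analysis

Sections 2.1 and 2.2 give the notation and conditions. Section 2.3 proves six lemmas, from which the main results follow in Section 2.4.

## 2.1 Notation

**The model.** The parameter space $\Theta\subset\mathbb R^p$ is open, and $X$ has density $p_n(x,\theta)$. Any auxiliary randomization is included in $X$. Put $l=-\log p_n$, $L=l/n$ and $\varepsilon=n^{-1/2}$, so that $H=\partial^2L(\hat\theta)$. For the arrays of $j$th derivatives, define

$$\kappa_j=E_\theta\,\partial^jL(\theta),\qquad Z_j=\sqrt n\{\partial^jL(\theta)-\kappa_j(\theta)\},\qquad \xi_j=\sqrt n\{\partial^jL(\hat\theta)-\kappa_j(\hat\theta)\}.$$

Let $Z=(Z_1,Z_2,Z_3)$ and $\xi=(\xi_2,\xi_3)$. Square brackets denote contraction of an array with vectors. The standard Gaussian density in any dimension is $\varphi$.

A function called *smooth* may depend on $n$, provided that it is $C^\infty$ and converges with all derivatives locally uniformly. In limiting formulas it stands for its limit.

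Events are *negligible* if their probabilities decay faster than every power of $n$, locally uniformly in $\theta$. We write $Y=\tilde O(\varepsilon^j)$ if $\{|Y|>n^\delta\varepsilon^j\}$ is negligible for every $\delta>0$. Expectations of stochastic expansions omit the negligible event on which the expansion fails.

Let $I_\psi$ consist of the first $d$ columns of the $p\times p$ identity matrix, and set $\Lambda=F^{-1}I_\psi V^{-1}$. Its columns $\Lambda_i$ are the least favorable directions, and $I_\psi^T\Lambda=I$. Define

$$(\mathcal D\pi)_i=\operatorname{div}(\pi\Lambda_i),\qquad a_i=-\tfrac12\operatorname{tr}\{F_{\eta\eta}^{-1}(\kappa_3[\Lambda_i])_{\eta\eta}\}-\operatorname{div}\Lambda_i .\tag{2.1}$$

Without nuisance parameters, $\mathcal D=\nabla$ and $a=0$. We also put

$$B=\Lambda V^{1/2},\qquad \tau(u)=\kappa_3[Bu,Bu,Bu],\qquad \Delta=\frac1{2d}\log\frac{\det V_H}{\det V_F}.$$

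**The criterion.** Let $G$ be the chi-squared distribution function with $d$ degrees of freedom, and put $\lambda=1/\{2qG'(q)\}$. A *procedure* $C$ is any sequence of jointly measurable random subsets of $\mathbb R^d$. Its logarithmic relative size is

$$s=\frac1d\log\frac{\operatorname{vol}(C)}{v_n(\theta)},\qquad v_n(\theta)=\operatorname{vol}\{y:ny^TV(\theta)^{-1}y\le q\}.$$

For a loss $\rho$, the scaled risk, coverage error and bias of $C$ are

$$R_n=nE_\theta\rho(s),\qquad D_n=n\{P_\theta(\psi\in C)-(1-\alpha)\},\qquad b_n=\lambda d\,E_\theta\big[1_{\{\psi\in C\}}\Lambda^T\nabla l(\theta)\big].\tag{2.2}$$

For $\rho(s)=(e^{ds}-1)/d$, the expected volume is exactly $v_n(1+dR_n/n)$.

The bias equals $-\lambda d\,\Lambda^T\nabla_{\theta'}P_{\theta'}(\psi\in C)$ at $\theta'=\theta$. It vanishes for a region that is unbiased in Neyman's sense, meaning that true values are covered with probability at least $1-\alpha$ and false values with probability at most $1-\alpha$. We call $C$ *asymptotically unbiased* if $b_n\to0$ weakly.

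A *prior* is a fixed, compactly supported probability density $\pi$ on $\Theta$ such that every root $\pi^{1/j}$ is $C^\infty$. The usual bump and plateau functions qualify, and every test function is a linear combination of two priors. Priors serve only to average frequentist quantities.

A procedure is *valid* if $\liminf\int\pi D_n\ge0$ for every prior. It is *calibrated* if $\int\pi D_n\to0$ for every prior. Every procedure with coverage at least $1-\alpha$ is valid.

**Standardized regions.** We describe a region in the coordinates $u=\sqrt n\,V_H^{-1/2}(\psi'-\hat\psi)$. Let $\omega$ range over unit vectors, and let $\langle\cdot\rangle$ denote the uniform average over $\omega$. The *radial set with profile* $f$ is

$$\{t\omega:\ 0\le t\le\sqrt q\,e^{f(\omega)}\}.$$

A procedure is *radial* if its volume is bounded and, outside a negligible event, it is a radial set with $\sup|f|=\tilde O(\varepsilon)$. It is *regular* if, in addition,

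$$f=\varepsilon f_1+\varepsilon^2f_2+\tilde O(\varepsilon^3),$$

where:

- $f_1$ is the sum of a term odd in $\omega$ and free of $\xi$, and a term even in $\omega$ that is a linear form in $\xi_2$;
- $f_2$ is a polynomial of degree at most two in $\xi$;
- all coefficients are smooth functions of $(\hat\theta,\omega)$.

These two classes describe the regions we construct. The lower bound is not restricted to them.

**The proposed regions.** Let $W(\psi')=2\{\min_{\eta'}l(\psi',\eta')-l(\hat\theta)\}$, where only parameter values within $n^{-1/4}$ of $\hat\theta$ are considered. For smooth functions $b:\Theta\to\mathbb R^d$ and $k:\Theta\to\mathbb R$, define

$$C^b=\left\{\psi':\ W(\psi')-2(a+b)(\hat\theta)^T(\psi'-\hat\psi)\le q\left(\frac{\det V_F}{\det V_H}\right)^{(1-w)/d}\left(1+\frac{2k(\hat\theta)}n\right)\right\}.\tag{2.3}$$

The function $k$ is a Bartlett-type correction, determined in Lemma 5. If any region that we construct is undefined or leaves the unit ball around $\hat\psi$, we replace it by that ball.

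## 2.2 Conditions

**A1.** The density is positive, $l$ is five times continuously differentiable in $\theta$, and first derivatives of probabilities may be taken under the integral sign.

**A2.** The functions $\kappa_1,\dots,\kappa_4$ and $\operatorname{cov}_\theta(Z)$ are smooth. Moreover, $\kappa_1=0$ and $\kappa_2=F$, and the limit of $F$ is positive definite.

**A3.** All moments of $Z_1,\dots,Z_4$ are bounded in $n$, locally uniformly in $\theta$. Also, $\sup_{|\theta'-\theta|\le n^{-1/5}}|\partial^5L(\theta')|=\tilde O(1)$.

**A4.** Outside a negligible event, $\hat\theta$ solves the likelihood equation. Also, $\hat\theta-\theta=\tilde O(\varepsilon)$.

**A5.** The loss $\rho$ is continuous, nondecreasing, bounded below, and of at most exponential growth. It is $C^3$ near zero, with $\rho(0)=0$, $\rho'(0)=1$ and $\rho''(0)=r$. The function

$$M(s)=\rho(s)-\lambda G(qe^{2s})$$

has its unique minimum over $[-\infty,\infty]$ at zero, and $m\equiv M''(0)=q-d+r>0$.

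**A6.** The array $Z$ is a linear function of a vector $S=\tilde O(1)$ of fixed dimension, whose first $d$ coordinates are $U=V^{1/2}\Lambda^TZ_1$. The expansion

$$E_\theta\Phi(S)=\int\Phi(y)\varphi(y)\{1+\varepsilon p_1(y)+\varepsilon^2p_2(y)\}\,dy+o(n^{-1})$$

holds locally uniformly in $\theta$, and uniformly over $|\Phi|\le1$ with Lipschitz constant at most $n^2$. Here $p_1,p_2$ are polynomials of bounded degree and $p_1$ is odd. Their coefficients, and those of the linear map, are locally bounded and equicontinuous in $\theta$.

Conditions A1–A5 are assumed throughout. Condition A6 is used only where it is named.

Conditions A1–A4 are likelihood regularity conditions. For independent observations, A3 follows from Rosenthal's inequality when the individual derivatives, and local suprema of the fifth derivatives, have uniformly bounded moments. By A2 and A3, $L$ is strongly convex near $\theta$ outside a negligible event. Hence A4 holds for the root nearest to any preliminary estimate with error $\tilde O(\varepsilon)$.

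Condition A5 prevents a first-order gain from randomizing the size of the region. To check it, define

$$g(s)=\lambda\frac{d}{ds}G(qe^{2s})=\exp\{ds-q(e^{2s}-1)/2\},$$

so that $M'=\rho'-g$. For $\rho(s)=(e^{rs}-1)/r$ with $r\ge d$, the sign of $M'(s)$ is the sign of $s$. Thus expected volume satisfies A5 at every confidence level. When $q>d$, the same sign check applies to the logarithmic loss

$$\rho(s)=\max\{s,-\tfrac12\log(q/d)\},\tag{2.4}$$

which has $r=0$. Some floor is necessary, since otherwise an occasional empty set would give risk $-\infty$.

Condition A6 is an ordinary Edgeworth expansion. Such expansions hold under Cramér-type conditions; see Bhattacharya and Ranga Rao (1976, Section 20), Bhattacharya and Ghosh (1978), and, for dependent data, Götze and Hipp (1983). Its only purpose is to turn averaged coverage into pointwise coverage.

## 2.3 Preliminary results

Say that a quantity has *standard form* if it equals

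$$\varepsilon(\text{linear form in }Z)+\varepsilon^2(\text{polynomial of degree at most two in }Z)+\tilde O(\varepsilon^3),$$

with coefficients smooth in $\theta$. By A2 and A3, $n$ times its expectation converges locally uniformly to a $C^\infty$ function.

**Lemma 1**

The following have standard form: $\hat\theta-\theta$; $\varepsilon$ times a linear form in $\xi_2$; and $\varepsilon^2$ times a polynomial of degree at most two in $\xi$. The coefficients in the last two cases may be smooth functions of $\hat\theta$. For every regular procedure, $R_n$ converges locally uniformly to a $C^\infty$ function.

*Proof*: With $t=\hat\theta-\theta$, the likelihood equation reads

$$0=\varepsilon Z_1+(F+\varepsilon Z_2)t+\tfrac12(\kappa_3+\varepsilon Z_3)[t,t]+\tfrac16\kappa_4[t,t,t]+\tilde O(\varepsilon^4).$$

Successive substitution gives

$$t=-\varepsilon F^{-1}Z_1+\varepsilon^2t_2(Z)+\varepsilon^3t_3(Z)+\tilde O(\varepsilon^4),\tag{2.5}$$

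where $t_j$ is a homogeneous polynomial of degree $j$ with smooth coefficients. Taylor's formula also gives

$$\varepsilon\xi_2=\varepsilon Z_2+(\kappa_3-\partial\kappa_2+\varepsilon Z_3)[t]+\tfrac12(\kappa_4-\partial^2\kappa_2)[t,t]+\tilde O(\varepsilon^3),$$

as well as $\xi_3=Z_3+(\kappa_4-\partial\kappa_3)[t/\varepsilon]+\tilde O(\varepsilon)$ and $\xi_4=\tilde O(1)$. Expanding the coefficients about $\theta$ proves the first assertion.

Let $\mathbb B=\{|u|\le\sqrt q\}$. For any region, with $|C|$ measured in the $u$ coordinates,

$$s=\sigma+\Delta+\zeta,\qquad \sigma=\frac1d\log\frac{|C|}{|\mathbb B|},\qquad \zeta=\frac1{2d}\log\frac{\det V(\hat\theta)}{\det V(\theta)}.\tag{2.6}$$

For a radial procedure, writing $\operatorname{var}f=\langle f^2\rangle-\langle f\rangle^2$, we have

$$\sigma=d^{-1}\log\langle e^{df}\rangle=\langle f\rangle+\tfrac d2\operatorname{var}f+\tilde O(\varepsilon^3).\tag{2.7}$$

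For a regular procedure, each of $\sigma,\Delta,\zeta$ therefore has standard form. So does $\rho(s)=s+rs^2/2+\tilde O(\varepsilon^3)$. The exceptional event is harmless, because $|\rho(s)|$ is bounded by a power of $n$. □

We now fix a prior $\pi$ and a vector field $c$ that is either smooth, or smooth plus $\mathcal D\pi/\pi$. Let $\mathsf P$ and $\mathsf E$ refer to the joint law $\pi(\theta)p_n(x,\theta)$. Define the Lagrangian

$$\mathcal L_n(C)=\int\pi(R_n-\lambda D_n)-\frac1d\int(\pi c-\mathcal D\pi)^TVb_n .\tag{2.8}$$

By (2.2),

$$\mathcal L_n(C)=n\mathsf E\big[\rho(s)-\lambda\chi1_{\{\psi\in C\}}\big]+n\lambda(1-\alpha),\qquad \chi=1+\frac1n\Big(c-\frac{\mathcal D\pi}\pi\Big)^TV\Lambda^T\nabla l(\theta).\tag{2.9}$$

The choice $c=\mathcal D\pi/\pi$ gives $\chi=1$ and removes the bias term.

Next we localize. Fix a small $\delta>0$, and let $\mathcal G$ be the event, depending only on $X$, on which:

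- $\nabla l(\hat\theta)=0$ and $\pi(\hat\theta)\ge n^{-4}$;
- $|\xi_j|\le n^\delta$ for $j=2,3,4$;
- $|\partial^5L|\le n^\delta$ within distance $n^{-1/4}$ of $\hat\theta$.

On $\mathcal G$, introduce coordinates $(u,v)$ by

$$h\equiv\sqrt n(\theta-\hat\theta)=H^{-1}I_\psi V_H^{-1/2}u+\begin{pmatrix}0\\H_{\eta\eta}^{-1/2}v\end{pmatrix}.$$

This $u$ agrees with the earlier one, and $h^THh=|u|^2+|v|^2$. Let $\mathcal U=\{|u|\le n^\delta,\ |v|\le n^\delta\}$.

Since all roots of $\pi$ are $C^\infty$, every ratio $|\partial^j\pi|/\pi$ is $O(\pi^{-\beta})$ for each $\beta>0$. These ratios therefore have all moments under $\pi$. For $j\le3$, they are at most $n^\delta$ within distance $n^{-1/4}$ of any point where $\pi\ge n^{-4}$, and $\pi$ varies there by a factor $1+o(1)$. Since $\mathsf P\{\pi(\theta)<2n^{-4}\}=O(n^{-4})$, it follows that

$$\mathsf P(\mathcal G\cap\mathcal U)=1-O(n^{-4}).\tag{2.10}$$

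Write $\mathsf E^\circ Y=\mathsf E[Y;\mathcal G\cap\mathcal U]$, and let $\Pi$ denote posterior expectation conditional on $\mathcal U$. Then $\mathsf E^\circ Y=\mathsf E^\circ\Pi Y$.

On $\mathcal G\cap\mathcal U$, the symbol $\tilde O(\varepsilon^j)$ will mean a deterministic bound $n^{C_1\delta}\varepsilon^j$, with $C_1$ independent of $\delta$. We take $\delta$ so small that $C_1\delta<1/8$ in each of the finitely many uses. When a radial procedure is considered, we remove its negligible exceptional event from $\mathcal G$.

**Lemma 2**

On $\mathcal G$, the $u$-marginal of the signed measure $\chi\,d\Pi$ has density $\mu=\tilde\mu+\varphi\,\tilde O(\varepsilon^3)$ on $|u|\le n^\delta$, where

$$\tilde\mu=\varphi(1+\varepsilon P_1+\varepsilon^2P_2),\qquad P_1(u)=u^TV^{1/2}(a+c)-\tfrac16\tau(u).\tag{2.11}$$

Coefficients are evaluated at $\hat\theta$, and $P_2$ is a polynomial of degree at most six with $\tilde O(1)$ coefficients. Moreover, $\zeta=\tilde O(\varepsilon)$ and $\Pi\zeta=\tilde O(\varepsilon^2)$.

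If $\chi=1$, then $\nabla\mu=\nabla\tilde\mu+\tilde O(\varepsilon^2)$. In that case $P_2$ is separately affine in $\xi$ and in $(\nabla\pi/\pi,\nabla^2\pi/\pi)$, with smooth coefficients.

*Proof*: On $\mathcal U$, Taylor's formula gives

$$l(\theta)-l(\hat\theta)=\tfrac12(|u|^2+|v|^2)+\tfrac\varepsilon6(\kappa_3+\varepsilon\xi_3)[h,h,h]+\tfrac{\varepsilon^2}{24}\kappa_4[h,h,h,h]+\tilde O(\varepsilon^3),$$

$$\frac{\pi(\theta)}{\pi(\hat\theta)}=1+\varepsilon\frac{\nabla\pi[h]}\pi+\varepsilon^2\frac{\nabla^2\pi[h,h]}{2\pi}+\tilde O(\varepsilon^3).$$

We also have $\nabla l(\theta)/n=\varepsilon Hh+\varepsilon^2\kappa_3[h,h]/2+\tilde O(\varepsilon^3)$ and $\Lambda^TF=V^{-1}I_\psi^T$. Therefore

$$\chi=1+\varepsilon u^TV^{1/2}(c-\mathcal D\pi/\pi)+\varepsilon^2(\text{quadratic polynomial in }u,v)+\tilde O(\varepsilon^3).$$

Substitute $H=F(\hat\theta)+\varepsilon\xi_2$ in the definition of $h$, and multiply the expansions of $e^{-l}$, $\pi$ and $\chi$. The terms of order $\varepsilon$ are odd in $(u,v)$, so the normalizing constant has no term of that order. The Gaussian tails outside $\mathcal U$ are smaller than every power of $n$.

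Integration over $v$ turns the leading part of $\kappa_3[h,h,h]$ into

$$\tau(u)+3\operatorname{tr}\{F_{\eta\eta}^{-1}(\kappa_3[Bu])_{\eta\eta}\}.$$

Together with $\Lambda_i^T\nabla\pi=(\mathcal D\pi)_i-\pi\operatorname{div}\Lambda_i$, this gives $P_1$. The terms of order $\varepsilon^2$ give the stated form of $P_2$.

For the gradient, differentiate under the $v$-integral and use the expansions of $\nabla l$ and $\nabla\log\pi$. Finally, $\zeta$ is $\varepsilon$ times a linear form in $h$, up to $\tilde O(\varepsilon^2)$, and $\Pi h=\tilde O(\varepsilon)$. □

The next lemma solves the optimization problem for a fixed sample. Define

$$J(C)=\Pi\big[\rho(s)-\lambda\chi1_{\{\psi\in C\}}\big],\qquad Q(f)=\frac m2\langle f\rangle^2+\frac q2\operatorname{var}f.$$

Let $K^c$ be the radial set with profile

$$f^c(\omega)=-(1-w)\Delta+\varepsilon\left\{\frac{\omega^TV^{1/2}(a+c)}{\sqrt q}-\frac{\sqrt q}6\tau(\omega)\right\}.\tag{2.12}$$

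The term in braces equals $P_1(\sqrt q\,\omega)/q$.

**Lemma 3**

There is a constant $c_0>0$ such that the following hold on $\mathcal G$ for large $n$.

**(a).** If $C$ is a radial set with profile $f=\tilde O(\varepsilon)$, then
$$J(C)=J(K^c)+Q(f-f^c)+\tilde O(\varepsilon^3).$$

**(b).** Uniformly over all Borel sets $C$,
$$J(C)\ge J(K^c)+c_0\min\{|C\triangle K^c|^2,1\}-\tilde O(\varepsilon^3).$$

*Proof*: Replacing $\mu$ by $\tilde\mu$ on all of $\mathbb R^d$ changes $J$ by $\tilde O(\varepsilon^3)$, uniformly in $C$. We make this replacement.

**(a).** In the coordinates $u=\sqrt q\,e^x\omega$, we have $\lambda\varphi(u)\,du=g(x)\,dx\,d\omega$, where $d\omega$ is the uniform probability measure. Since $g(0)=1$ and $g'(0)=d-q$,

$$\lambda\int_C\tilde\mu=\lambda\int_{\mathbb B}\tilde\mu+\Big\langle f+\frac{d-q}2f^2+\varepsilon fP_1(\sqrt q\,\omega)\Big\rangle+\tilde O(\varepsilon^3).\tag{2.13}$$

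By (2.6), (2.7) and $\Pi\zeta=\tilde O(\varepsilon^2)$,

$$\Pi\rho(s)=\text{const}+\langle f\rangle+\frac d2\operatorname{var}f+\frac r2(\langle f\rangle+\Delta)^2+\tilde O(\varepsilon^3),$$

where the constant does not depend on $f$. Subtraction gives

$$J(C)=\text{const}+\frac m2\langle f\rangle^2+r\Delta\langle f\rangle+\frac q2\operatorname{var}f-\varepsilon\langle fP_1(\sqrt q\,\omega)\rangle+\tilde O(\varepsilon^3).$$

Now complete the squares, using $r/m=1-w$ and the oddness of $P_1$.

**(b).** Let $\sigma\in[-\infty,\infty]$ be as in (2.6), and fix a small $\sigma_0>0$.

First suppose $|\sigma|>\sigma_0$. Put $\beta=\sup_{\mathcal U}|\Delta+\zeta|=\tilde O(\varepsilon)$. The monotonicity of $\rho$, the Gaussian case of (1.4), and the boundedness of $g$ give

$$J(C)\ge\rho(\sigma-\beta)-\lambda G(qe^{2\sigma})-\tilde O(\varepsilon)\ge M(\sigma-\beta)-\tilde O(\varepsilon).$$

By A5, this exceeds $M(0)$ by a fixed positive amount. Since $J(K^c)=M(0)+\tilde O(\varepsilon)$, the assertion follows in this case.

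Now suppose $|\sigma|\le\sigma_0$. The function $\tilde\mu-\varphi$ and its gradient are uniformly $\tilde O(\varepsilon)$. Hence the superlevel sets of $\tilde\mu$, at levels in a compact subset of $(0,\varphi(0))$, are radial sets. The radial derivative of $\tilde\mu$ is bounded away from zero near their boundaries.

Let $K_\sigma=\{\tilde\mu\ge t_\sigma\}$ have the same volume as $C$. Solving for its boundary gives

$$f_\sigma(\omega)=\sigma+\frac{\varepsilon P_1(\sqrt q\,e^\sigma\omega)}{qe^{2\sigma}}+\tilde O(\varepsilon^2),\qquad t_\sigma=\varphi(\sqrt q\,e^\sigma\omega)+\tilde O(\varepsilon^2).\tag{2.14}$$

The level has no term of order $\varepsilon$ because an odd displacement of the boundary does not change the volume to first order.

The bound on the radial derivative gives $|\{|\tilde\mu-t_\sigma|\le y\}|\le C_2y$ for small $y$. Apply (1.4), and take $y$ to be a small fixed multiple of the bounded quantity $|C\triangle K_\sigma|$. At least half of $C\triangle K_\sigma$ then has $|\tilde\mu-t_\sigma|>y$. Thus, for some $c_1>0$,

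$$J(C)-J(K_\sigma)\ge c_1|C\triangle K_\sigma|^2.\tag{2.15}$$

It remains to vary $\sigma$. Put $j(\sigma)=J(K_\sigma)$. The derivative of $\int_{K_\sigma}\tilde\mu$ with respect to $|K_\sigma|$ is $t_\sigma$. By (2.14) and Lemma 2,

$$j'(\sigma)=\rho'(\sigma+\Delta)-g(\sigma)+\tilde O(\varepsilon^2).$$

If $\sigma_0$ is small, $\rho'(\sigma+\Delta)-g(\sigma)$ has derivative at least $m/2$ on $[-\sigma_0,\sigma_0]$. Its value at $\sigma^*=-(1-w)\Delta$ is $\tilde O(\varepsilon^2)$. Integration yields

$$j(\sigma)\ge j(\sigma^*)+\frac m8(\sigma-\sigma^*)^2-\tilde O(\varepsilon^4).\tag{2.16}$$

By (2.14), $f_{\sigma^*}=f^c+\tilde O(\varepsilon^2)$, so part (a) gives $j(\sigma^*)=J(K^c)+\tilde O(\varepsilon^3)$. Formula (2.14) also gives

$$|K_\sigma\triangle K^c|\le C_3|\sigma-\sigma^*|+\tilde O(\varepsilon^2).$$

Adding (2.15) and (2.16) and applying the triangle inequality completes the proof. □

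**Lemma 4**

There are numbers $\mathcal L_n^*$, depending on $\pi$ and $c$, such that every procedure satisfies

$$\mathcal L_n(C)\ge\mathcal L_n^*+c_0\,n\mathsf E^\circ\min\{|C\triangle K^c|^2,1\}-o(1),\tag{2.17}$$

and every radial procedure satisfies

$$\mathcal L_n(C)=\mathcal L_n^*+n\mathsf E^\circ Q(f-f^c)+o(1).\tag{2.18}$$

*Proof*: Put $\mathcal L_n^*=n\mathsf E^\circ J(K^c)+n\lambda(1-\alpha)$. Consider the part of (2.9) outside $\mathcal G\cap\mathcal U$. Since $\mathsf E\chi^2$ is bounded, (2.10) and the Cauchy–Schwarz inequality show that the coverage term contributes $O(n^{-1})$.

The loss contributes at least $-O(n^{-3})$, because $\rho$ is bounded below. For a radial procedure it contributes $o(1)$, because $\rho(s)$ is bounded outside a negligible event and is always bounded by a power of $n$. On $\mathcal G\cap\mathcal U$, apply Lemma 3. □

**Lemma 5**

For a regular procedure, $D_n$ converges weakly to a $C^\infty$ function $D$. Adding $k(\hat\theta)/n+\tilde O(\varepsilon^3)$ to the profile adds $k/\lambda$ to $D$. Hence $k=-\lambda D$ calibrates the procedure. Under A6, the convergence of $D_n$ is locally uniform.

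*Proof*: Take $\chi=1$. Since $P_1$ is odd, $\int_{\mathbb B}\tilde\mu=1-\alpha+\varepsilon^2\int_{\mathbb B}\varphi P_2$. By (2.13) and Lemma 2,

$$n\{\Pi1_{\{\psi\in C\}}-(1-\alpha)\}=Y_0+Y_1\cdot\frac{\nabla\pi}\pi(\hat\theta)+Y_2\cdot\frac{\nabla^2\pi}\pi(\hat\theta)+\tilde O(\varepsilon).$$

Here $Y_0$ is $\sqrt n\langle f_1\rangle/\lambda$ plus a polynomial of degree at most two in $\xi$, while $Y_1,Y_2$ are affine in $\xi$. None of them depends on $\pi$.

Because $\langle f_1\rangle$ is a linear form in $\xi_2$, each $\varepsilon^2Y_j$ has standard form. Thus $E_\theta Y_j$ converges locally uniformly to a $C^\infty$ function $y_j$. Moving the two ratios from $\hat\theta$ to $\theta$ costs $\tilde O(\varepsilon)$. Using (2.10), we obtain

$$\int\pi D_n\to\int(\pi y_0+\nabla\pi\cdot y_1+\nabla^2\pi\cdot y_2).$$

Integration by parts identifies $D$. The effect of $k$ is read from (2.13).

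Now assume A6, and write $S=(U,S')$. By (2.5) and the expansion of $H$, the true value of $\psi$ has coordinate

$$u=U+\varepsilon U_1(S)+\varepsilon^2U_2(S)+\tilde O(\varepsilon^3),$$

where $U_1$ is homogeneous quadratic and $U_2$ is polynomial. Outside a negligible event, it is covered if $|U|\le\sqrt q/2$ and is not covered if $|U|\ge2\sqrt q$. In between, it is covered exactly when $\log(|u|/\sqrt q)-f(u/|u|)\le0$. The left side equals $N(S)+\tilde O(\varepsilon^3)$, where

$$N(S)=\log(|U|/\sqrt q)+\varepsilon N_1(S)+\varepsilon^2N_2(S).$$

The $N_j$ are polynomials in $S'$ with coefficients $C^\infty$ in $U$. The evenness of $U_1$ and the form of $f_1$ give $N_1(-S)=-N_1(S)$.

Bound the coverage indicator above and below by functions with Lipschitz constant at most $n^2$. They can be chosen to agree except where $|N|\le2n^{-5/4}$ or $|S'|>n^\delta$. On $|S'|\le n^\delta$, the derivative of $N$ in $|U|$ is bounded below by a positive constant. The two Edgeworth integrals therefore differ by $o(n^{-1})$. The boundary $N=0$ has the form

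$$\log(|U|/\sqrt q)=-\varepsilon N_1(\sqrt q\,\omega,S')+\varepsilon^2N_3(\omega,S')+\tilde O(\varepsilon^3).$$

Integrate in polar coordinates for $U$. Both terms of order $\varepsilon$ vanish, because $N_1$ and $p_1$ are odd. Hence $D_n$ equals a locally bounded, equicontinuous sequence plus a locally uniform $o(1)$ term. Its weak limit is $D$, so the Arzelà–Ascoli theorem gives locally uniform convergence. □

**Lemma 6**

Let $b$ be smooth. If a radial procedure satisfies $\langle(f-f^b)\omega\rangle=\tilde O(\varepsilon^2)$, then $b_n\to b$ weakly.

*Proof*: Take $c=\mathcal D\pi/\pi$ and fix $y\in\mathbb R^d$. The product rule gives

$$\frac1{\lambda d}\int\pi y^Tb_n=\mathsf E\big[1_{\{\psi\in C\}}y^Tc\big]-\mathsf E\left[1_{\{\psi\in C\}}\frac{\operatorname{div}(\pi p_n\Lambda y)}{\pi p_n}\right].$$

The integrands have second moments $O(n)$, so (2.10) allows us to restrict both expectations to $\mathcal G\cap\mathcal U$. There, $c(\theta)=c(\hat\theta)+\tilde O(\varepsilon)$ and the posterior coverage is $1-\alpha+\tilde O(\varepsilon)$. The first term thus tends to $(1-\alpha)\int y^T\mathcal D\pi=0$.

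Put $\hat y=V_H^{-1/2}y$. In the coordinates $(u,v)$, the field $\Lambda y$ has the constant $u$-component $\sqrt n\,\hat y$. Integration over $v$ removes the $v$-divergence, up to an exponentially small boundary term. By Lemma 2, the second expectation is

$$\sqrt n\,\mathsf E^\circ\int_C\hat y^T\nabla\tilde\mu\,du+o(1).$$

The corresponding integral over the level set $K_0$ in (2.14) is zero, since $\tilde\mu$ is constant on its boundary. The profile of $K_0$ differs from $f^c$ by a constant and $\tilde O(\varepsilon^2)$. Between the boundaries of $C$ and $K_0$, we have $\nabla\tilde\mu=-\sqrt q\,\omega\varphi+\tilde O(\varepsilon)$. Consequently,

$$\int\pi y^Tb_n=d\sqrt{nq}\;\mathsf E^\circ\langle(f-f^c)\hat y^T\omega\rangle+o(1).$$

By hypothesis, we may replace $f$ by $f^b$. Since $\langle\omega\omega^T\rangle=I/d$, formula (2.12) gives the limit $\int\pi y^T(b-c)=\int\pi y^Tb$. □

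## 2.4 Main results

The first theorem shows that the regions (2.3) form a second-order complete class among all confidence procedures.

**Theorem 1**

Assume conditions A1–A5.

**(a). Attainment.** For every smooth $b$, there is a smooth $k$ for which $C^b$ is calibrated. Its bias converges weakly to $b$. Its risk converges locally uniformly to a function $R^b$ satisfying

$$R^b=R^0+\frac1{2d}\Big\{b^TVb+2\sum_{i=1}^d\Lambda_i^T\nabla(Vb)_i\Big\}.\tag{2.19}$$

Under A6, its coverage is $1-\alpha+o(n^{-1})$ locally uniformly.

**(b). Optimality and uniqueness.** Let $C$ be any valid procedure whose bias converges weakly to a smooth $b$. Then, for every prior,

$$\liminf_{n\to\infty}\int\pi R_n\ge\int\pi R^b.\tag{2.20}$$

If $\int\pi R_n\to\int\pi R^b$, then $\sqrt n\operatorname{vol}(C\triangle C^b)/v_n\to0$ in $\mathsf P$-probability. In particular, the single procedure $C^0$ is best for every prior among all valid, asymptotically unbiased procedures.

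**(c). Completeness.** Let $C$ be any valid procedure with $\limsup\int\pi R_n<\infty$ for each prior. Every subsequence has a further subsequence along which $b_n$ converges weakly to a locally square integrable function $b$. Along it, for every prior,

$$\liminf\int\pi R_n\ge\int\pi R^0+\frac1{2d}\int(\pi b^TVb-2b^TV\mathcal D\pi)=\lim_{j\to\infty}\int\pi R^{b^{(j)}}.\tag{2.21}$$

Here $b^{(j)}$ is a sequence of smooth functions that does not depend on $\pi$.

**(d). The bound without a bias restriction.** Every valid procedure satisfies

$$\liminf_{n\to\infty}\int\pi R_n\ge\int\pi R^0-\frac1{2d}\int\frac{(\mathcal D\pi)^TV\mathcal D\pi}\pi=\inf_{b\text{ smooth}}\int\pi R^b.\tag{2.22}$$

*Remark*: Averaging in the lower bounds excludes superefficiency at isolated points. The prior may be supported in an arbitrarily small neighborhood. Under A6, adding a sufficiently slowly vanishing positive constant to $k$ makes the coverage at least $1-\alpha$ on a given compact set for all large $n$. This does not change the limiting risk or bias. The bounds are then sharp for the usual coverage requirement on compact sets as well.

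*Proof*:

**(a).** Outside a negligible event, $L$ is strongly convex on the ball used to define $W$. Thus $C^b$ is convex and bounded in the $u$ coordinates. For bounded $u$, the minimizing $v$ is $\tilde O(\varepsilon)$. The expansion of $l$ in Lemma 2 gives

$$W=|u|^2+\tfrac\varepsilon3\tau(u)+\varepsilon^2W_2(u)+\tilde O(\varepsilon^3),$$

where $W_2$ is polynomial in $u$ and affine in $\xi$, with smooth coefficients. The cutoff in (2.3) is $qe^{-2(1-w)\Delta}(1+2k/n)$. Solving for the radius shows that $C^b$ is regular, with profile $f^b+\tilde O(\varepsilon^2)$. The function $k$ contributes $k(\hat\theta)/n+\tilde O(\varepsilon^3)$ to this profile.

Lemmas 1, 5 and 6 now give every assertion except (2.19). For that formula, note that

$$nQ(f^b-f^c)=\frac1{2d}(b-c)^TV(b-c),\tag{2.23}$$

evaluated at $\hat\theta$. Apply (2.18) to $C^b$ and $C^0$ with $c=\mathcal D\pi/\pi$, and subtract. This gives

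$$\int\pi(R^b-R^0)=\frac1{2d}\int(\pi b^TVb-2b^TV\mathcal D\pi).\tag{2.24}$$

Integration by parts proves (2.19), since $\pi$ is arbitrary.

For the other parts, let $c$ be any field allowed in (2.8). The procedure $C^0$ is calibrated and asymptotically unbiased, so $\mathcal L_n(C^0)\to\int\pi R^0$. By (2.18) and (2.23),

$$\mathcal L_n^*\to\int\pi R^0-\frac1{2d}\int\pi c^TVc.$$

Insert this in (2.17) and use validity. Every valid procedure satisfies

$$\begin{aligned}\int\pi R_n\ge{}&\int\pi R^0-\frac1{2d}\int\pi c^TVc+\frac1d\int(\pi c-\mathcal D\pi)^TVb_n\\&+c_0\,n\mathsf E^\circ\min\{|C\triangle K^c|^2,1\}-o(1).\end{aligned}\tag{2.25}$$

**(b).** Take $c=b$. By (2.24), the first line on the right of (2.25) tends to $\int\pi R^b$. This proves (2.20). If the risks converge to the bound, the nonnegative term on the second line tends to zero. Uniqueness follows because $|K^b\triangle C^b|=\tilde O(\varepsilon^2)$.

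**(c).** Given a vector test function $\Phi$, choose a prior equal to a positive constant on its support. Use (2.25) with $c=\mathcal D\pi/\pi\pm V^{-1}\Phi$. The two inequalities show that $\int\Phi^Tb_n$ is bounded. By Section 1.4.2, a subsequence converges to a distribution $b$.

Next fix a compact set and a prior that is a positive constant on it. Taking $c=V^{-1}\Phi$ in (2.25) shows that

$$2b(\Phi)-\int\Phi^TV^{-1}\Phi$$

is bounded above, uniformly over test functions supported in that set. The Riesz representation theorem gives $b\in L^2_{\rm loc}$.

Choose smooth $b^{(j)}\to b$ in $L^2_{\rm loc}$. Put $c=b^{(j)}$ in (2.25), and let first $n$ and then $j$ tend to infinity. This proves the inequality in (2.21). The equality follows from (2.24).

**(d).** Take $c=\mathcal D\pi/\pi$ in (2.25). For the equality, complete the square in (2.24) and approximate $\mathcal D\pi/\pi$ in $L^2(\pi)$ by smooth functions. □

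We now return to the choice of a covariance estimate. For a symmetric matrix $\Gamma$, let $\Gamma^\circ=\Gamma-(\operatorname{tr}\Gamma/d)I$. Regard $\tau$ as a symmetric array, and define its trace and trace-free part by

$$\bar\tau_i=\sum_j\tau_{ijj},\qquad \tau^\circ(u)=\tau(u)-\frac{3|u|^2\bar\tau^Tu}{d+2}.$$

The norm $\|\cdot\|$ of an array is the square root of the sum of its squared entries. Both $\Gamma^\circ$ and $\tau^\circ$ vanish when $d=1$.

**Theorem 2**

Assume conditions A1–A5. Let $T=T(X)$ be any symmetric matrix estimate with $T-V(\theta)=\tilde O(\varepsilon)$, and let $\nu$ be smooth. Suppose that the Wald region (1.1), with its center moved to $\hat\psi+\nu(\hat\theta)/n$, is calibrated. Then its bias converges weakly to

$$b=V^{-1}\nu-a+\frac{q\,V^{-1/2}\bar\tau}{2(d+2)}.$$

With $\Gamma=V^{-1/2}(T-T^*)V^{-1/2}$, its risk satisfies, for every prior,

$$\int\pi(R_n-R^b)=\int\pi\left\{nE_\theta\left[\frac{m(\operatorname{tr}\Gamma)^2}{8d^2}+\frac{q\|\Gamma^\circ\|^2}{4d(d+2)}\right]+\frac{q^2\|\tau^\circ\|^2}{12d(d+2)(d+4)}\right\}+o(1).\tag{2.26}$$

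The expectation omits the negligible event on which $\Gamma$ is undefined or $\|\Gamma\|>1$. Each of $T^*$, $V_H$ and $V_F$ can be calibrated by a factor $1+2k(\hat\theta)/n$, which does not affect (2.26).

*Remark*: The three terms are the costs of the wrong size, the wrong shape, and the restriction to ellipsoids. Thus $T^*$ is best among all these covariance estimates, with no assumption of asymptotic linearity. For $d=1$, the Wald interval based on $T^*$ attains the bound for all valid procedures with its bias. So does the interval based on $wV_H+(1-w)V_F$, which differs from $T^*$ by $\tilde O(\varepsilon^2)$.

*Proof*: The region is radial, with profile

$$f=\tfrac12\omega^T(V_H^{-1/2}TV_H^{-1/2}-I)\omega+\frac{\varepsilon\,\omega^TV^{-1/2}\nu}{\sqrt q}+\tilde O(\varepsilon^2).$$

Since $T^*=e^{-2(1-w)\Delta}V_H$, comparison with (2.12) gives

$$f-f^b=\tfrac12\omega^T\Gamma\omega+\frac{\varepsilon\sqrt q}6\tau^\circ(\omega)+\tilde O(\varepsilon^2).\tag{2.27}$$

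The displayed terms are spherical harmonics of degrees zero, two and three. They are orthogonal to linear functions, so Lemma 6 gives the bias.

Take $c=\mathcal D\pi/\pi$. The difference $f^b-f^c$ is linear in $\omega$, and hence

$$Q(f-f^c)=Q(f-f^b)+Q(f^b-f^c)+\tilde O(\varepsilon^3).$$

Subtracting (2.18) for $C^b$ from (2.18) for the Wald region leaves $n\mathsf E^\circ Q(f-f^b)+o(1)$. Formula (2.26) follows from (2.27) and the spherical moments

$$\langle(\omega^T\Gamma^\circ\omega)^2\rangle=\frac{2\|\Gamma^\circ\|^2}{d(d+2)},\qquad \langle\tau^\circ(\omega)^2\rangle=\frac{6\|\tau^\circ\|^2}{d(d+2)(d+4)}.$$

The three named estimates are smooth functions of $(\hat\theta,\varepsilon\xi_2)$ that coincide when $\xi_2=0$. Their regions are therefore regular, and Lemma 5 applies. □

To compare the two FIMs, put $\Omega=V^{-1/2}(V_H-V_F)V^{-1/2}$ and define

$$\gamma_0^2=\lim\frac{nE_\theta(\operatorname{tr}\Omega)^2}{d^2},\qquad \gamma_2^2=\lim\frac{nE_\theta\|\Omega^\circ\|^2}{d(d+2)}.$$

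These limits exist by Lemma 1. When $p=d=1$, $\gamma_0$ is the statistical curvature of Efron (1975).

**Corollary 1**

Let $R_H$, $R_F$ and $R_*$ be the limiting risks of the calibrated Wald regions based on $V_H$, $V_F$ and $T^*$, with a common center. At every $\theta$,

$$R_H-R_*=\frac{r^2\gamma_0^2}{8m},\qquad R_F-R_*=\frac{(q-d)^2\gamma_0^2}{8m}+\frac{q\gamma_2^2}4,\tag{2.28}$$

and therefore

$$R_F-R_H=\frac{q-d-r}8\gamma_0^2+\frac q4\gamma_2^2.\tag{2.29}$$

If the determinant factor is deleted from (2.3) and the region is recalibrated, its limiting bias is unchanged and its limiting risk increases by $r^2\gamma_0^2/(8m)$.

*Proof*: Up to $\tilde O(\varepsilon^2)$, the matrix $\Gamma$ equals $(1-w)(\operatorname{tr}\Omega/d)I$ for $V_H$, and that matrix minus $\Omega$ for $V_F$. Substitute these in (2.26), using $1-w=r/m$. The limiting risks are continuous by Lemma 1, so equality against every prior gives equality at every point.

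Deleting the determinant factor leaves a regular procedure and adds $(1-w)\Delta+\tilde O(\varepsilon^2)$ to the profile. Now apply Lemma 6 and (2.18), with $\Delta=\operatorname{tr}\Omega/(2d)+\tilde O(\varepsilon^2)$. □

The choice $b=-a$ in the last assertion gives the ordinary calibrated likelihood ratio region. Its expected volume can therefore be reduced wherever $\gamma_0\ne0$, with no loss elsewhere to this order. The improvement multiplies its cutoff by $(\det V_F/\det V_H)^{1/q}$ before calibration.

Under the logarithmic loss (2.4), we have $w=1$ and the determinant factor disappears. The adjusted likelihood ratio regions then form the complete class, and $V_H$ is the best covariance estimate. This gives the observed FIM an unconditional optimality property for confidence regions, with no use of an ancillary statistic.

# Chapter 3. Numerical Studies

This chapter evaluates the results in three models. All numbers come from the asymptotic formulas; no simulation is involved.

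We use expected length, so $d=r=1$ and $w=1-1/q$. By (2.29), $R_F-R_H=(q-2)\gamma_0^2/8$. Whenever $\gamma_0\ne0$, the ordering of the two FIMs changes at $q=2$, which is the level 84.27%. Table 3.1 applies to every model satisfying the conditions.

**Table 3.1**: Optimal weight on the observed FIM, and relative excess in expected length in units of $\gamma_0^2/n$.

| Level | $q$ | $w$ | Excess with $V_H$ | Excess with $V_F$ |
|---|---|---|---|---|
| 68.27% | 1 | 0 | 0.125 | 0 |
| 80% | 1.642 | 0.391 | 0.076 | 0.031 |
| 84.27% | 2 | 0.5 | 0.0625 | 0.0625 |
| 90% | 2.706 | 0.630 | 0.046 | 0.134 |
| 95% | 3.841 | 0.740 | 0.033 | 0.263 |
| 99% | 6.635 | 0.849 | 0.019 | 0.598 |

The first row shows that the expected FIM is optimal for intervals of one standard error. Since length is proportional to $n^{-1/2}$, a relative excess of $x/n$ corresponds to $2x$ additional observations.

## 3.1 Example 1—Normal variance with unknown mean

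This example checks the construction against an exact solution. Let the observations be independent $N(\eta,e^\psi)$, and let $S_{xx}$ be the residual sum of squares. Here $V_H=V_F$, and (2.1) gives $a=1/2$. Thus $C^0$ is a sublevel set of

$$(n-1)\psi'+S_{xx}e^{-\psi'}.$$

This is the form of the classical uniformly most accurate unbiased interval. More generally, when $\psi$ and $\eta$ are orthogonal, the term involving $a$ in (2.3) is the linear part of the adjustment of Cox and Reid (1987).

## 3.2 Example 2—Cauchy location

For one Cauchy observation, the second derivative of the negative log-likelihood has mean $1/2$ and variance $5/8$, and it is uncorrelated with the score. Hence $\gamma_0^2=5/2$.

At the 95% level, the optimal variance estimate is $V_H^{0.74}V_F^{0.26}$. Using $V_F$ instead costs 1.31 observations, and using $V_H$ costs 0.16. At the 68.27% level, the costs are 0 and 0.63, respectively.

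## 3.3 Example 3—Signal-plus-noise problem

Consider the scalar version of a model studied by Cao (2013). The observations are independent $N(\eta,\psi+Q_i)$, where $\psi>0$. The known noise variances $Q_i$ are bounded and have a limiting empirical distribution. Put

$$M_j=\lim n^{-1}\sum_i(\psi+Q_i)^{-j}.$$

The two parameters are orthogonal, and the limiting information for $\psi$ is $M_2/2$. The $\psi\psi$ entry of $Z_2$ has limiting variance $2M_4$. Its limiting covariances with the $\psi$ and $\eta$ entries of $Z_1$ are $-M_3$ and zero. To first order, the corresponding entry of $\xi_2$ is the residual from regression on $Z_1$. Therefore

$$\gamma_0^2=\frac{8(M_2M_4-M_3^2)}{M_2^3}.$$

This quantity can be large when a few measurements are much more precise than the rest. If 1% of the observations have $Q_i=0$ and the others have noise variance nine times the true $\psi$, then $\gamma_0^2\approx81.4$. At the 95% level, $V_F$ costs about 43 observations and $V_H$ costs about 5, relative to $T^*$.

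# Chapter 4. Conclusions and Future Work

## 4.1 Conclusions

Theorem 1 identifies the smallest confidence regions, to relative order $1/n$, without restricting the form of their competitors. Once the bias is specified, the optimal region is essentially unique. Its shape follows the likelihood, and its size uses the observed and expected FIMs with weights $w$ and $1-w$.

The choice between the two FIMs therefore depends on the confidence level and on how size is valued. Logarithmic loss selects the observed FIM. Expected length selects the expected FIM at one standard error, and a proper mixture at every higher level. These conclusions are compatible with Cao's mean squared error theorem. The part of the observed FIM that is noise for estimating a fixed covariance carries information about the precision of the particular sample.

## 4.2 Future work

The lower bounds also hold for lattice data, but without A6 we have proved attainment only for averaged coverage. Pointwise coverage in lattice models may carry an additional cost of order $1/n$.

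The dimension is fixed throughout, and parameter values at which the FIM is singular are excluded. Since $\gamma_0$ and $\gamma_2$ can be large in high dimensions or near singular points, the differences found here may become first-order effects in those settings.
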